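# Bayesian learning and convergence to Nash equilibria without independent types

Claude

*Autonomous unpublished manuscript*

**Summary.** Players with privately known types repeat a finite game. They maximize current expected payoff, and their beliefs obey the *ex ante* absolute continuity condition of Nyarko (1998). We find the exact condition on the distribution of types under which their conjectures converge to Nash equilibrium in every game. The distribution must be absolutely continuous with respect to a countable mixture of distributions, under each of which types are independent given a common signal. When this fails, convergence fails in one fixed game, even with a common prior.

For two players with cheap talk and finite dimensional, analytically related types, we find the whole set of limits. It is the set of Nash equilibria, its convex hull, or the set of all correlated equilibria. A rank condition and an integrability condition decide which. With infinite dimensional types there are further possibilities.

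**JEL Classification Numbers:** C72, C73, D82, D83.

## 1 Introduction

### 1.1 Discussion of main ideas

Why should Bayesian players end up with Nash beliefs, and not merely in a correlated equilibrium? Jordan (1991, 1995) and Nyarko (1998) obtain convergence to Nash equilibrium by assuming that types are independent. Without independence, Nyarko (1994) obtains correlated equilibrium. These results leave open which kinds of dependence repeated play removes and which kinds survive.

Independence is more than is needed. If everyone observes the same sequence of sunspots, play may be correlated forever, yet at each date the players' conjectures about one another can form a Nash equilibrium. Nor does it matter if the distribution of types is multiplied by a density, or if countably many such distributions are mixed. We call the distributions obtained in this way *locally independent*.

Our main result, Theorem 3.1, is that there are no others. For each number of players there is one finite game in which every other distribution of types supports a failure of convergence. In that failure the players have a common prior and optimize exactly. They nevertheless choose, infinitely often, action profiles which no Nash equilibrium uses.

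Theorem 4.1 shows how large the failure is for two players whose types lie on a finite dimensional analytic manifold. Local independence is then the integrability condition of Frobenius. When it fails and the players can talk, *every* correlated equilibrium of *every* finite game is a limit of Bayesian learning.

We take the discount factor to be zero, as in Jordan (1991) and Nyarko (1994). We make no claim about patient players, whose beliefs off the path of play also matter.

### 1.2 Example (*a point on a demand curve*)

Let $\alpha,\beta,t$ be independent and uniform on intervals. Player B knows the demand curve, that is, $(\alpha,\beta)$. Player A has seen one point on it: the quantity $t$ and the price $u=\alpha-\beta t$. None of this affects the game below, which they repeat. At each date each player may also send a costless bit.

| | LEFT | RIGHT |
|---|---|---|
| TOP | 6, 6 | 2, 7 |
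| BOTTOM | 7, 2 | 0, 0 |

Consider the possible limit points of an outside observer's forecast of the next action pair. Theorem 4.1 gives the following.

1. If A sees the price with independent additive noise that has a density, they are the Nash equilibria.
2. If A sees the price exactly and B is also told $t$, they are the mixtures of Nash equilibria.
3. If A sees the price exactly and B is not told $t$, they are all the correlated equilibria.

In the third case the limits include the uniform distribution on the three cells with positive payoffs. Its total payoff is 10, while no Nash equilibrium yields more than $28/3$.

The mechanism is as follows. A announces $t$ approximately. B announces a list of slopes, with a close approximation of $\beta$ hidden among them. For each listed slope $l$, A computes the intercept $u+lt$. B knows the finer digits of just one of these numbers, and A cannot tell which. This is enough to replace a mediator. It uses only finitely many bits, so it can be repeated forever. □

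## 2 The model

### 2.1 Some terminology

The players are $1,\dots,n$, with $n\ge2$. Spaces are complete separable metric spaces, and sets and maps are Borel. We put $\|p-q\|=\sup_E|p(E)-q(E)|$. We write $x_N\to^c X$ if all cluster points of $(x_N)$ belong to $X$.

The conditional distribution of $U$ given $V$ is $\mathrm{Law}(U|V)$. A *copy of $U$ given $V$* is a fresh draw from $\mathrm{Law}(U|V)$, conditionally independent of all other variables given $V$.

### 2.2 Actions, types and payoffs

Player $i$ has a finite action set $S_i$ and a type $\tau_i\in T_i$. The profile $\tau\in T=\prod_iT_i$ is drawn once, from the *true distribution* $\pi$. Her payoff is $u_i(\tau_i,s)$, where $s\in S=\prod_iS_i$. The Nash equilibria of the game with payoffs $u_i(\tau_i,\cdot)$, viewed as distributions on $S$, form the set $\mathrm{NE}(\tau)$. Its convex hull is $\mathrm{co\,NE}(\tau)$.

All players observe the history $s^N=(s_1,\dots,s_N)$. A strategy assigns a mixed action to each $(\tau_i,s^N)$, and players randomize independently. The strategies and $\pi$ determine the true law $\mu^*$ on $T\times S^\infty$.

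### 2.3 The prior beliefs of players

Player $i$ has an *ex ante* belief $\mu_i$ on $T_i\times S^\infty$. Her *conjecture* is
$$\varphi_{iN}=\mu_i(s_{-i,N+1}\in\cdot\mid\tau_i,s^N).$$
A *learning process for $\pi$* consists of a game, strategies and beliefs such that, for every $i$,
$$\mu_i\big(s_{i,N+1}\text{ is a best response of type }\tau_i\text{ to }\varphi_{iN}\text{ for all }N\big)=1,\tag{2.1}$$
$$\mathrm{Marg}_{T_i\times S^\infty}\,\mu^*\ll\mu_i.\tag{GGH}$$
These are the optimization and absolute continuity conditions of Nyarko (1998). We assume nothing else about beliefs. The process has a *common prior* if each $\mu_i$ equals the marginal in (GGH).

We say that *conjectures converge to Nash equilibrium* at $(\tau,s^\infty)$ if every cluster point of $(\varphi_{1N},\dots,\varphi_{nN})$ equals $(p_{-1},\dots,p_{-n})$ for some $p\in\mathrm{NE}(\tau)$.

The *forecast* is $\nu_N=\mu^*(s_{N+1}\in\cdot\mid s^N)$. By (GGH), it merges with each player's belief not conditioned on her type.

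### 2.4 Local independence

A probability $\rho$ on $T$ is *resolvable* if there are maps $z_i$, from the $T_i$ into a common space, with two properties:

- $z_1(\tau_1)=\dots=z_n(\tau_n)$ holds $\rho$-almost surely;
- the types are independent under $\rho$ given this common value $z$.

We call $\pi$ *locally independent* if $\pi\ll\sum_k2^{-k}\rho_k$ for some resolvable $\rho_1,\rho_2,\dots$.

Any $\pi$ splits into two parts. Call $D\subseteq T$ *regular* if the restriction of $\pi$ to $D$ is absolutely continuous with respect to a resolvable measure. Let $T^0$ be a countable union of regular sets with the largest possible probability, and put $T^1=T\setminus T^0$. By the Lebesgue decomposition and maximality, the restriction of $\pi$ to $T^1$ is singular to every resolvable measure. Hence $\pi$ is locally independent if and only if $\pi(T^0)=1$.

## 3 Convergence to Nash equilibria

**Theorem 3.1.**

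(a) In every learning process for $\pi$, almost surely on $\{\tau\in T^0\}$, conjectures converge to Nash equilibrium and $\nu_N\to^c\mathrm{co\,NE}(\tau)$.

(b) For each $n$ there are a finite game $G_n$ with type-independent payoffs, a set $W$ of action profiles which is null in every Nash equilibrium of $G_n$, and a constant $c>0$, with the following property. Every $\pi$ has a learning process in $G_n$, with a common prior, in which almost surely on $\{\tau\in T^1\}$:

- $\nu_N(W)\ge c$ infinitely often;
- $s_N\in W$ infinitely often;
- conjectures do not converge to Nash equilibrium.

**Corollary 3.2.** The following are equivalent.

(i) $\pi$ is locally independent.

(ii) In every learning process for $\pi$, conjectures almost surely converge to Nash equilibrium.

(iii) In every learning process for $\pi$, almost surely $\nu_N\to^c\mathrm{co\,NE}(\tau)$.

Part (a) localizes the reasoning of Jordan and Nyarko. The main difficulty is (b). Two beliefs about a player's type can be far apart and still agree on almost every yes-or-no question she might answer. Lemma 1 in the Appendix turns a gap between beliefs about types into a gap between beliefs about one bit. The size of the new gap does not depend on the type spaces. Lemma 2 shows that if no such gap can be produced, the distribution is close to a resolvable one.

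## 4 Finite dimensional types

Let $n=2$, with types $x\in\mathbb R^{k_1}$ and $y\in\mathbb R^{k_2}$. Suppose that $\pi$ has a density on a connected, embedded, real analytic submanifold $M\subseteq\mathbb R^{k_1+k_2}$ of dimension $d$.

Let $d_1,d_2$ be the maximal ranks of the maps $x,y$ on $M$. Both are attained on an open set $M_0$ of full measure. On $M_0$ define
$$V=\ker dx\oplus\ker dy,\qquad \kappa=\operatorname{codim}V=d_1+d_2-d.$$
Thus $V$ is spanned by the changes in the state that one of the players does not notice. It is *involutive* if the vector fields tangent to it are closed under Lie brackets.

Let $G$ be a finite game with type-independent payoffs, and let $\mathrm{CE}(G)$ be its set of correlated equilibria (Aumann, 1974). Extend $G$ by letting each player send a payoff-irrelevant bit with her action. Define $L(\pi,G)$ as the set of distributions which, in some learning process for $\pi$ in the extended game, are with positive probability cluster points of the forecast of the actions in $G$.

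**Theorem 4.1.** For every such $G$:

(a) if $\kappa=0$, then $L(\pi,G)=\mathrm{NE}(G)$;

(b) if $\kappa>0$ and $V$ is involutive, then $L(\pi,G)=\mathrm{co\,NE}(G)$;

(c) if $V$ is not involutive, then $L(\pi,G)=\mathrm{CE}(G)$.

Each element of $L(\pi,G)$ can be made a cluster point with probability one.

Generically the case is decided by counting dimensions. Let $k_1,k_2,d\ge1$. Suppose the first and second derivatives of a parametrization of $M$, at one given point, avoid a certain proper algebraic set. Then:

| Dimension of the state | Limits |
|---|---|
| $d=k_1+k_2$ | $\mathrm{NE}(G)$ |
| $d\le\max(k_1,k_2)$ | $\mathrm{co\,NE}(G)$ |
| $\max(k_1,k_2)<d<k_1+k_2$ | $\mathrm{CE}(G)$ |

Indeed, generically $d_i=\min(d,k_i)$, which gives the first two rows. In the third, involutivity at the point imposes polynomial equations on the derivatives. These are not identities, since they fail for $x=(w+t_1v_1e_1,\,t)$, $y=(w,v)$, where $w\in\mathbb R^\kappa$ and $e_1$ is the first unit vector.

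The trichotomy does not extend to general type spaces.

**Proposition 4.2.** Let $x=(x_r)$ be independent fair bits indexed by the rationals in $(0,1)$. Let $\ell$ be an independent uniform variable on $(0,1)$, and let $y=(\ell,(x_r)_{r<\ell})$. Then $L(\pi,G)\not\subseteq\mathrm{co\,NE}(G)$ for some $G$, and $L(\pi,G')\ne\mathrm{CE}(G')$ for some $G'$.

## 5 Some related literature

Local independence includes the independent types of Jordan (1991), the countable type spaces of Kalai and Lehrer (1993), and the absolutely continuous information of Milgrom and Weber (1985). Nyarko (1998) places independence on the players' priors, whereas our condition concerns the true distribution. It holds whenever that distribution is absolutely continuous with respect to one such prior.

Sandroni (1998) gives necessary and sufficient conditions for convergence in terms of beliefs about play. Corollary 3.2 instead characterizes the information with which players start. Nachbar (1997), Foster and Young (2001), Noguchi (2015) and Norman (2022) ask whether prediction is compatible with optimization. We take (GGH) as given. Our reading of Nash equilibrium as a profile of conjectures is that of Aumann and Brandenburger (1995).

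The closest antecedents of the converse results are in cryptography. We take the word "resolvable" from Prabhakaran and Prabhakaran (2014), who treat finite random variables. For finite primitives available in many independent copies, dichotomies between trivial and complete ones are known (Kilian, 2000; Wang, Ishwar and Rane, 2014). Here there is one draw from a general distribution, and it must last forever. Proposition 4.2 shows that the dichotomy then fails. Li and Anantharam (2018) extract secret keys from a single draw. A key shared by two players, however, only lets them mix Nash equilibria.

The last step of Theorem 4.1 uses known ideas. These are oblivious transfer (Even, Goldreich and Lempel, 1985), random hashing (Impagliazzo, Levin and Luby, 1989), and the replacement of a mediator by a secure protocol (Gossner, 1998; Dodis, Halevi and Rabin, 2000). What we add is that non-integrability supplies the transfer indefinitely.

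## 6 Conclusion

Under (GGH) and myopic optimization, local independence is exactly what is needed for Bayesian learning to produce Nash beliefs in all games. For two players with analytic information and cheap talk, its failure leaves no prediction sharper than correlated equilibrium. These are statements about cluster points. The dates at which our constructions depart from Nash equilibrium may be sparse, and we have not characterized the limits of time averages.

## Appendix

We use three standard facts. The first two are from Blackwell and Dubins (1962). For the third see Durrett (2019, Chapter 4).

**(F1)** If $P\ll Q$ are laws of $(U,s^\infty)$, then the distance between their conditional laws of $s_{N+1}$ given $(U,s^N)$ tends to zero $P$-almost surely.

**(F2)** If the $Y_N$ are uniformly bounded and $Y_N\to0$ almost surely, then $E[Y_N|s^N]\to0$ almost surely.

**(F3)** Events $E_l$ adapted to a filtration $(\mathcal F_l)$ occur infinitely often, almost surely on $\{\sum_lP(E_l|\mathcal F_{l-1})=\infty\}$.

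Let $\psi_{iN}=\mu^*(s_{-i,N+1}\in\cdot\mid\tau_i,s^N)$. By (GGH), the event in (2.1) has $\mu^*$-probability one. By (F1),
$$\|\varphi_{iN}-\psi_{iN}\|\to0\qquad\mu^*\text{-almost surely}.\tag{A.1}$$

In our constructions, messages from countable sets are sent bit by bit in a prefix code. Players may remember their private random draws. By Kuhn (1953), there are strategies as in Section 2.2 which give the same law of $(\tau,s^\infty)$. Play proceeds in blocks, each with fresh draws. A block that starts at a history $h$ of positive probability can therefore be analysed under the posterior $\pi^h\ll\pi$.

### Proof of Theorem 3.1(a)

Fix a regular set $D$ with $\pi(D)>0$, together with its measure $\rho$ and signal $z$. Let $Q$ be the law generated by $\rho$ and the given strategies. For any event $E\subseteq\{\tau\in D\}$ of positive probability, $\mu^E=\mu^*(\cdot|E)$ is absolutely continuous with respect to both $\mu^*$ and $Q$.

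The likelihood of a history is a product of functions of the individual types. So under $Q$ the types are independent given $(z,s^N)$. Hence $p_N=Q(s_{N+1}\in\cdot\mid z,s^N)$ is a product measure, and $Q(s_{-i,N+1}\in\cdot\mid\tau_i,s^N)=p_{-i,N}$. Apply (F1) twice, with $E=\{\tau\in D\}$, and use (A.1). We obtain
$$\|\varphi_{iN}-p_{-i,N}\|\to0\quad\text{almost surely on }\{\tau\in D\}.\tag{A.2}$$

For $v\in\mathbb R^S$, let $r_N(v,a)$ be the loss to player $i$, with payoff function $v$, from playing $a$ instead of a best response to $p_{-i,N}$. By (A.2), $r_N(u_i(\tau_i,\cdot),s_{i,N+1})\to0$. For rational $v$, rational $\varepsilon>0$ and an integer $K$, consider
$$E=\{\tau\in D,\ r_N(v,s_{i,N+1})\le\varepsilon\text{ for all }N\ge K\}.$$
The set $\{a:r_N(v,a)\le\varepsilon\}$ is determined by $(z,s^N)$. So (F1), with $U=z$, shows that its $p_{iN}$-probability tends to one almost surely on $E$.

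There are countably many such events. Almost every outcome with $\tau\in D$ lies in $E$ for some $K$ whenever $v$ is uniformly within $\varepsilon/3$ of $u_i(\tau_i,\cdot)$. Hence
$$p_{iN}\{a:r_N(u_i(\tau_i,\cdot),a)\le2\varepsilon\}\to1$$
for every $\varepsilon>0$. Thus $p_N\to^c\mathrm{NE}(\tau)$. With (A.2), this proves the claim about conjectures.

Next, for rational $v$ and $\beta$, take $E=\{\tau\in D,\ v\cdot p_N\le\beta\text{ for all }N\ge K\}$. By (F1), the $\mu^E$-expectation of $v(s_{N+1})$ given $(z,s^N)$ has upper limit at most $\beta$. By (F2), so does its $\mu^E$-expectation given $s^N$. By (F1) again, $\limsup v\cdot\nu_N\le\beta$ almost surely on $E$. The compact convex set $\mathrm{co\,NE}(\tau)$ is the intersection of the rational half-spaces which contain it in their interiors. Hence $\nu_N\to^c\mathrm{co\,NE}(\tau)$. □

If $z$ is constant, (F1) also gives $\|\nu_N-p_N\|\to0$. In that case $\nu_N\to^c\mathrm{NE}(\tau)$ on $\{\tau\in D\}$.

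### Two lemmas for Theorem 3.1(b)

Let $(x,y,y')$ have any joint law. A *test* is a countably valued message $w$ and a bit $b$, drawn from a law that depends only on $x$. Put $e=P(b=1|y,w)$ and $e'=P(b=1|y',w)$. The *score* of the test is
$$E\,\mathrm{Var}(e\mid x,w)+E(e-e')^2 .$$

**Lemma 1.** For each $\varepsilon>0$ there is $\gamma(\varepsilon)>0$ such that, whenever $E\|\mathrm{Law}(x|y)-\mathrm{Law}(x|y')\|>\varepsilon$, some test has score at least $\gamma(\varepsilon)$.

*Proof. Step 1: the test.* Take a finite partition of the range of $x$, with cells $\alpha=1,\dots,J$, and let $\alpha(x)$ be the cell of $x$. Write $P_y(\alpha)$ and $P'_{y'}(\alpha)$ for the probabilities of cell $\alpha$ given $y$ and given $y'$. Choose the partition so fine that
$$E\sum_\alpha\big(P_y(\alpha)-P'_{y'}(\alpha)\big)^+>\varepsilon.\tag{A.3}$$
Put $\ell_y(\alpha)=\lceil-\log_2P_y(\alpha)\rceil$. Let $k(x)$ be the smallest median of $\ell_y(\alpha(x))$ given $x$. Write $P_y(\alpha,k)=P(\alpha(x)=\alpha,\ k(x)=k\mid y)$.

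Toss a fair coin to set either $\zeta=\alpha(x)$ or $\zeta=0$. Draw independent $g_1,\dots,g_J$ with $P(g_\alpha=j)=2^{-j-1}$ for $j\ge0$, and call their joint law $\Gamma$. Draw a uniformly random subset $B$ of $\{0,\dots,J\}$. Define
$$\xi_\alpha=g_\alpha+k(x)1\{\alpha=\zeta\},\qquad w=(\xi,B),\qquad b=1\{\zeta\in B\}.$$
Then
$$P(\zeta=\alpha,\ \xi\mid y)=\tfrac12\Gamma(\xi)R_y(\alpha),\tag{A.4}$$
where $R_y(0)=1$ and $R_y(\alpha)=\sum_{k\le\xi_\alpha}2^kP_y(\alpha,k)$ for $\alpha\ge1$. The $\Gamma$-mean of the latter is $P_y(\alpha)$.

Let $Z_y=\sum_{\alpha\ge0}R_y(\alpha)$ and $q_y=R_y/Z_y$, so that $e=q_y(B)$. Define $R'_{y'},Z'_{y'},q'_{y'}$ in the same way, with the same function $k(x)$. Let $y^*$ be a copy of $y$ given $x$. Averaging over $B$ shows that the score equals
$$\tfrac18E\sum_\alpha(q_y(\alpha)-q_{y^*}(\alpha))^2+\tfrac14E\sum_\alpha(q_y(\alpha)-q'_{y'}(\alpha))^2.$$

If the lemma is false, there is a sequence of joint laws satisfying (A.3) along which this score tends to zero. Along it,
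$$\max_\alpha|q_y(\alpha)-q_{y^*}(\alpha)|\to0,\qquad\max_\alpha|q_y(\alpha)-q'_{y'}(\alpha)|\to0\tag{A.5}$$
in probability. This holds under both $P_0=P(\cdot|\zeta=0)$ and $P_1=P(\cdot|\zeta\ne0)$.

*Step 2: under $P_1$, the number $q_y(\zeta)$ stays away from 0 and 1.* Put $U_y=Z_y-1-R_y(\zeta)$. Then $E_1U_y\le1$.

If $\ell_y(\zeta)\ge k(x)$, then $R_y(\zeta)\le2^{\xi_\zeta}P_y(\zeta)\le2^{g_\zeta+1}$. In the other direction, $R_y(\zeta)\ge2^{k(x)}P_y(\zeta,k(x))$ always holds. Therefore
$$P_1\big(\ell_y(\zeta)\le k(x),\ R_y(\zeta)<\delta\mid y\big)\le\sum_\alpha\sum_{k\ge\ell_y(\alpha)}\delta2^{-k}\le2\delta.$$
Since $q_y(\zeta)=R_y(\zeta)/(1+R_y(\zeta)+U_y)$, these bounds give a universal function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that
$$P_1\big(\ell_y(\zeta)\ge k(x),\ q_y(\zeta)>1-\eta\big)+P_1\big(\ell_y(\zeta)\le k(x),\ q_y(\zeta)<\eta\big)\le\omega(\eta).$$

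The same bound holds for $y^*$. Given $(x,y,\xi)$, each of the events $\ell_{y^*}(\zeta)\ge k(x)$ and $\ell_{y^*}(\zeta)\le k(x)$ has probability at least $1/2$, because $k(x)$ is a median. By (A.5),
$$\limsup P_1\big(q_y(\zeta)\notin[\eta,1-\eta]\big)\le2\omega(2\eta).$$
Now $R_y(\zeta)\ge q_y(\zeta)$ and $Z_y=(1+U_y)/(1-q_y(\zeta))$. So we can fix $\delta>0$ with
$$\limsup P_1\big(R_y(\zeta)<\delta\text{ or }Z_y>1/\delta\big)\le\varepsilon/2.\tag{A.6}$$

*Step 3: the contradiction.* Under $P_0$, the vector $\xi$ has law $\Gamma$ and is independent of $(y,y')$. The variables $Z_y=1/q_y(0)$ and $Z'_{y'}=1/q'_{y'}(0)$ have mean 2. Hence (A.5) gives
$$\Delta:=\max_\alpha|R_y(\alpha)-R'_{y'}(\alpha)|\to0\quad\text{in }P_0\text{-probability}.$$
If $Z_y\le1/\delta$, at most $\delta^{-2}$ cells have $R_y(\alpha)\ge\delta$. By (A.3) and Jensen's inequality,
$$\begin{aligned}\varepsilon&<E_0\sum_{\alpha\ge1}\big(R_y(\alpha)-R'_{y'}(\alpha)\big)^+\\&\le E_0\sum_{\alpha\ge1}R_y(\alpha)\,1\{R_y(\alpha)<\delta\text{ or }Z_y>1/\delta\}+E_0\min(\delta^{-1},\delta^{-2}\Delta).\end{aligned}$$
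By (A.4), the first term is the probability in (A.6). The second tends to zero. This is a contradiction. □

A *round* is the following conversation. The players in some set $A$, possibly empty, announce the cells of their types in finite partitions. A player $j\notin A$ then runs a test of $\tau_j$, which may depend on those cells, and announces $w$. Let $H$ be the transcript and put $e_i=P(b=1|\tau_i,H)$. The round is *$\gamma$-sharp* if, for some $i,k\ne j$,
$$E\,\mathrm{Var}(e_i\mid\tau_j,H)\ge\gamma\quad\text{or}\quad E(e_i-e_k)^2\ge\gamma.$$

**Lemma 2.** There is $\gamma_n>0$ such that every distribution $\pi$ either has a $\gamma_n$-sharp round or satisfies $\|\pi-\rho\|<1/2$ for some resolvable $\rho$.

*Proof.* Put
$$r=\frac1{20n},\qquad\eta=\frac{r^2}{4n},\qquad\varepsilon=\frac{\eta}{2n^2},\qquad\gamma_n=\min\Big\{\frac{\gamma(\varepsilon)}3,\ \frac{\varepsilon\gamma(\varepsilon/2)}4\Big\}.$$
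Suppose there is no $\gamma_n$-sharp round. Write $\pi_j(\tau_A)=\mathrm{Law}(\tau_j|\tau_A)$.

*Step 1: beliefs nearly agree.* Apply Lemma 1 with $x=\tau_j$, $y=\tau_i$ and $y'$ a copy of $y$ given $x$. The score is then three times its first term. So the mean distance in that lemma is at most $\varepsilon$, and Jensen's inequality gives
$$E\big\|\pi_j(\tau_i)-E[\pi_j(\tau_i)|\tau_j]\big\|\le\varepsilon\qquad(i\ne j).\tag{A.7}$$
We claim also that, for nonempty $A$ and distinct $j,k\notin A$,
$$E\|\pi_j(\tau_A)-\pi_j(\tau_A,\tau_k)\|\le\varepsilon.\tag{A.8}$$
If not, the reverse strict inequality already holds on some finite partition of $T_j$. Pick $i\in A$, and let $a$ be the cells announced by $A$. If these are fine enough, martingale convergence gives
$$E\|\mathrm{Law}(\tau_j|\tau_i,a)-\mathrm{Law}(\tau_j|\tau_k,a)\|>\varepsilon.$$
With probability at least $\varepsilon/2$, the mean of this distance given $a$ exceeds $\varepsilon/2$. Applying Lemma 1 after each such $a$ yields a $\gamma_n$-sharp round. This proves (A.8).

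Now put $y=\tau_1$, $P_y=\mathrm{Law}(\tau_{-1}|y)$ and $\Pi_y=\prod_{j\ne1}\pi_j(y)$. By (A.8), $\pi_j(\tau_1,\dots,\tau_{j-1})$ is within $n\varepsilon$ of $\pi_j(\tau_1)$ in mean. Replacing these conditional laws one at a time gives $E\|P_y-\Pi_y\|\le n^2\varepsilon$.

For $i\ne1$, let $\lambda_i(\tau_i)$ be the product measure on $T_{-1}$ whose $i$th factor is $E[\pi_i(\tau_1)|\tau_i]$ and whose other factors are $\pi_j(\tau_i)$. By (A.7) and (A.8), $E\|\Pi_y-\lambda_i(\tau_i)\|\le2n\varepsilon$. Thus
$$E\|P_y-\Pi_y\|\le\eta,\qquad E\|P_y-\lambda_i(\tau_i)\|\le\eta.$$

*Step 2: an exact common signal.* Define
$$B_y=\{\tau_{-1}:\|P_y-\lambda_i(\tau_i)\|\le r\text{ for all }i\ne1\},$$
$$Y=\{y:P_y(B_y)\ge1-r,\ \|P_y-\Pi_y\|\le r\}.$$
Markov's inequality gives $\pi(y\notin Y)\le n\eta/r^2=1/4$.

Let $y,y'\in Y$. If $B_y$ meets $B_{y'}$, then $\|P_y-P_{y'}\|\le2r$. Otherwise $\|P_y-P_{y'}\|\ge1-2r>4r$. So being within distance $2r$ is an equivalence relation on $Y$.

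Put $\lambda_1(y)=P_y$, and let $(E_m)$ be a countable algebra generating the Borel sets of $T_{-1}$. With $\sup\emptyset=0$, define for every $i$
$$z_i(\tau_i)=\Big(\sup\{P_{y'}(E_m):y'\in Y,\ \|P_{y'}-\lambda_i(\tau_i)\|\le3r\}\Big)_{m\ge1}.$$
If $y\in Y$ and $\tau_{-1}\in B_y$, each supremum runs over exactly the class of $y$. This has two consequences.

- For $y\in Y$, all the $z_i(\tau_i)$ equal $z_1(y)$ with $P_y$-probability at least $1-r$.
- If $y,y'\in Y$ and $z_1(y)=z_1(y')$, then $|P_y(E_m)-P_{y'}(E_m)|\le2r$ for all $m$. Hence $\|P_y-P_{y'}\|\le2r$.

The strict superlevel sets of each supremum are projections of Borel sets, so they are universally measurable (Kechris, 1995, Theorem 21.10). We may therefore make the $z_i$ Borel by changing them on null sets. Both consequences survive after a null set is removed from $Y$.

*Step 3: the resolvable measure.* Draw $y$ from its law conditional on $Y$, and put $z=z_1(y)$. For $i\ne1$, let $m_{i,z}$ be the conditional mean of $\pi_i(y)$ given $z$. It lies within $2r$ of $\pi_i(y)$ and gives probability at least $1-r$ to $\{z_i=z\}$. Draw the $\tau_i$, $i\ne1$, independently from $m_{i,z}(\cdot|z_i=z)$. The resulting law $\rho$ is resolvable, and
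$$\|\pi-\rho\|\le\tfrac14+r+3r(n-1)<\tfrac12.\qquad\square$$

### Proof of Theorem 3.1(b)

*The game.* Write $\gamma=\gamma_n$, and choose an integer $m$ with $4/m^2\le\gamma/2$. Player $i$ either *talks*, by sending a bit, or *bets*. A bet consists of a bit $b_i$ and, for each $j\ne i$, two points $r_{ij},t_{ij}$ of the grid $\{0,1/m,\dots,1\}$.

Talking pays 0. Betting pays $-1$ if anyone talks. If everyone bets, player $i$ receives
$$2n-\sum_{j\ne i}\big[(r_{ij}-b_j)^2+(t_{ij}-r_{ji})^2\big]>0.$$
Let $W$ consist of the profiles in which everyone bets and, for some $j$, two of the numbers in $\{r_{ij},t_{ji}:i\ne j\}$ differ by more than $1/m$.

We claim that no profile in $W$ consists of best responses to a Nash equilibrium $p$. Suppose betting is a best response for everyone. Then everyone bets with positive probability under $p$. In any optimal bet, $r_{ij}$ is a grid point nearest to $p_j(b_j=1\mid j\text{ bets})$. There are at most two such points, they are adjacent, and they do not depend on $i$. The mean of $r_{ij}$ under $p_i$, given that $i$ bets, lies between them. So an optimal $t_{ji}$ is also one of them. This proves the claim, and in particular $p(W)=0$.

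*The strategies.* Fix refining sequences of finite partitions which generate the Borel sets of the $T_i$. At the start of block $l$, the players announce their cells in the $l$th partitions. Let $h$ be the resulting history. If $\pi^h(T^1)<1/2$, the block ends.

Otherwise, since $\pi^h\ll\pi$, the posterior is at distance at least $1/2$ from every resolvable measure. The players carry out a $\gamma$-sharp round from Lemma 2, and at the next date they all bet. The tester $j$ uses the test bit as $b_j$, and the others use 0. Each $r_{ik}$ is a grid point nearest to the conditional mean of $b_k$, given $\tau_i$ and the history. Each $t_{ik}$ is a grid point nearest to the corresponding conditional mean of $r_{ki}$.

Talking is optimal when the others talk. The specified bets are optimal when the others bet, since a player's own bit does not affect her payoff. So this is a learning process with a common prior.

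*The failure of convergence.* Condition on a history $h$ at which a round begins. Since $t_{ji}$ depends only on $\tau_j$ and the history, sharpness gives $E(e_i-t_{ji})^2\ge\gamma$ or $E(e_i-e_k)^2\ge\gamma$. The relevant difference exceeds $2/m$ in absolute value with probability at least $\gamma/2$. When it does, the bets lie in $W$. Thus $W$ is played in this block with probability at least $\gamma/2$. It follows that the forecast for the betting date gives $W$ weight at least $c=\gamma/4$ with probability at least $\gamma/4$.

The infinite history reveals $\tau$, so $\pi^h(T^1)\to1$ almost surely on $\{\tau\in T^1\}$. The first two assertions now follow from (F3). For the third, take a subsequence along which one profile $s\in W$ is played and the conjectures converge. Each $s_i$ is a best response to the limiting conjecture. By the claim, that limit does not come from a Nash equilibrium. □

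### Proof of Theorem 4.1

*Preliminaries.* Always $L(\pi,G)\subseteq\mathrm{CE}(G)$, as in Nyarko (1994). Indeed, $\nu_N$ violates each incentive constraint of player $i$ by at most a constant times $E[\,\|\varphi_{iN}-\psi_{iN}\|\mid s^N]$. This tends to zero by (A.1) and (F2). Also $\mathrm{NE}(G)\subseteq L(\pi,G)$, since the players can repeat an equilibrium.

Given open sets which cover almost all of $M$, the players can *locate* the state in one of them. They announce successive dyadic cubes containing $x$ and $y$, until the part of $M$ in the product of the cubes lies within one set of the family. Because $M$ is embedded, this almost surely takes finite time.

*Cases (a) and (b).* By the Frobenius theorem, near each point of $M_0$ there is a submersion $z$ into $\mathbb R^\kappa$ with $\ker dz=V$. By the constant rank theorem, $z$ is locally a function of $x$, and also of $y$.

Choose $d_1-\kappa$ coordinates $x'$ of $x$ and $d_2-\kappa$ coordinates $y'$ of $y$, so that $(z,x')$ and $(z,y')$ have ranks $d_1$ and $d_2$. Then $(z,x',y')$ is a chart. In it, $x$ depends only on $(z,x')$ and $y$ only on $(z,y')$. The uniform distribution on a small coordinate box is therefore resolvable. Theorem 3.1(a) gives the upper bound in (b). The remark following its proof gives the upper bound in (a).

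If $\kappa>0$, let the players locate such a box. They then both know $z$, and its law is atomless after every history of positive probability. To obtain a mixture $\sum_l\beta_lp^l$ of Nash equilibria, they divide the range of $z$ at each date into sets of posterior probabilities $\beta_l$. They play $p^l$ on the $l$th set.

*Case (c): coordinates.* On a connected analytic chart, Cramer's rule gives finitely many analytic vector fields which span $V$ at each point of $M_0$. Involutivity is the vanishing of certain minors formed from these fields and their brackets. Since $M$ is connected, if it fails somewhere it fails almost everywhere.

Near a point of $M_0$, choose $d-d_2$ coordinates $t$ of $x$ whose differentials are independent on $\ker dy$. Add $\kappa$ further coordinates $u$ of $x$ so that $(u,t)$ has rank $d_1$. Complete these to an analytic chart $(u,t,v)$ onto a box. Locally $x$ is a function of $(u,t)$. Also, $t$ together with $d_2$ coordinates of $y$ forms a chart, so $u=\Phi(t,y)$ with $\Phi$ analytic.

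The fields $\partial/\partial v_l$ span $\ker dx$. Modulo these, $\ker dy$ is spanned by the fields
$$\frac{\partial}{\partial t_\beta}+\sum_\alpha\frac{\partial\Phi_\alpha}{\partial t_\beta}\frac{\partial}{\partial u_\alpha}.$$
Both kernels are involutive. If $\partial\Phi/\partial t$, written in the chart $(u,t,v)$, did not depend on $v$, their sum would be involutive too. So some row of this matrix depends on $v$.

From now on $u$ and $\Phi$ denote that scalar component, and $\lambda=\nabla_t\Phi(t,y)$. Nonconstant analytic functions have null level sets. Hence $\mathrm{Law}(\lambda|x)$ is almost surely atomless, under any distribution with a density on the chart.

Let the players locate a relatively compact open subset $U$ of such a chart. The next two lemmas apply to every distribution with a density on $U$.

**Lemma 3.** For each $\varepsilon>0$ there are an announcement $h=h(x)$, an index $\hat\lambda=\hat\lambda(y,h)$ and statistics $B_l(x)$, all finitely valued, such that:

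(i) $E\|\mathrm{Law}(\hat\lambda|x)-\mathrm{Law}(\hat\lambda|h)\|\le\varepsilon$;

(ii) $\mathrm{Law}(B_{\hat\lambda}(x)\mid y,h)$ is a point mass with probability at least $1-\varepsilon$;

(iii) if $l$ is a copy of $\hat\lambda$ given $h$, and $x^*$ is a copy of $x$ given $(y,h)$, then $P(B_l(x)=B_l(x^*))\le\varepsilon$.

*Proof.* It suffices to obtain bounds $O(\varepsilon)$ for $\varepsilon<1$, with constants depending only on $U$ and the chart. Let $\lambda^*$ be a copy of $\lambda$ given $x$. Choose $g>0$ with $P(|\lambda-\lambda^*|_\infty<3g)\le\varepsilon$. Let $[\cdot]$ denote rounding to a grid of mesh $\varepsilon^2g$, placed so that $\lambda$ almost surely avoids the cell boundaries.

Take a finite partition for $x$ so fine that $E\|\mathrm{Law}([\lambda]|x)-\mathrm{Law}([\lambda]|\text{cell})\|\le\varepsilon$. Let $h$ consist of this cell and the dyadic cube of side $r$ containing $t$. Let $t_0$ be the centre of the cube. For a shift $\sigma\in[0,1]$, put
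$$\hat\lambda=[\nabla_t\Phi(t_0,y)],\qquad B_l(x)=\Big\lfloor\frac{u-l\cdot t}{\varepsilon gr}+\sigma\Big\rfloor.$$

As $r\to0$, $P(\hat\lambda\ne[\lambda])\to0$. Since $h$ is a function of $x$ which refines the cell, (i) follows with bound $3\varepsilon$.

On the cube, the gradient of $t\mapsto\Phi(t,y)-\hat\lambda\cdot t$ is $O(\varepsilon^2g+r)$. For small $r$, the expression inside the floor therefore varies by $O(\varepsilon)$ given $(y,h)$. Averaging over $\sigma$ yields a shift for which (ii) holds.

The law of $l$ given $(x,y)$ is within $O(\varepsilon)$, in mean, of that of $[\lambda^*]$. So $|l-\lambda|_\infty\ge2g$ outside an event of probability $O(\varepsilon)$. When this holds and $r$ is small, one partial derivative of $t\mapsto\Phi(t,y)-l\cdot t$ has absolute value at least $g$ throughout the cube. Each value of $B_l$ then occupies at most a fraction $\varepsilon$ of the cube.

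Finally, within each cell, the dyadic averages in $t$ of the density of $(t,y)$ converge to that density in $L^1$. So the mean distance between $\mathrm{Law}(t|y,h)$ and the uniform law on the cube tends to zero with $r$. This gives (iii). □

**Lemma 4.** Let $q$ be a distribution on the action pairs of $G$, and let $\delta>0$. There is a finite conversation, with transcript $H$, which publicly *succeeds* with probability at least $1-\delta$. On success it yields recommendations $a_1(x,H)$ and $a_2(y,H)$ with $q(a_1,a_2)>0$ almost surely. Moreover, each of the errors
$$\|\mathrm{Law}(a_2|x,H)-q(\cdot|a_1)\|,\quad\|\mathrm{Law}(a_1|y,H)-q(\cdot|a_2)\|,\quad\|\mathrm{Law}(a_1,a_2|H)-q\|,$$
counted as zero on failure, has mean at most $\delta$.

*Proof.* Identify both action sets with subsets of the group $\mathbb Z_K$. Fix a large integer $m$, and apply Lemma 3 with $\varepsilon$ small. The conversation is as follows.

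1. Player 1 announces $h$.
2. Player 2 draws $c$ uniformly from $\{1,\dots,m\}$ and sets $l_c=\hat\lambda$. He draws the other entries of the list $(l_0,\dots,l_m)$ independently from $\mathrm{Law}(\hat\lambda|h)$. He announces the list, together with independent uniformly random functions $F_0,\dots,F_m$ from the range of the statistics to $\mathbb Z_K$.
3. Player 1 draws $b_0$ from the first marginal of $q$, and then $b_1,\dots,b_m$ independently from $q(\cdot|b_0)$. She forms the keys $k_j=F_j(B_{l_j}(x))$ and announces all the sums $b_j+k_j$.
4. Player 2 declares success if $\hat\lambda$ occurs only once in the list and the law in (ii) is a point mass.

Put $a_1=b_0$ and $a_2=b_c$. Player 1 can compute every $b_j$ from $(x,H)$. On success, player 2 can compute $c$ and $b_c$ from $(y,H)$. Clearly $q(a_1,a_2)>0$. By (ii) and (iii), each other entry equals $\hat\lambda$ with probability at most $2\varepsilon$. So failure has probability at most $(2m+1)\varepsilon$.

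Below, "nearly" refers to an error in joint law that vanishes as $\varepsilon\to0$ with $m$ fixed. Joint laws at distance $\eta$ have conditional laws at mean distance at most $2\eta$. The declaration in step 4 is nearly constant, so it can be ignored.

We use the following form of the leftover hash lemma. Suppose a vector of at most $m+1$ statistics agrees in some coordinate with an independent copy with probability $\eta$. Then the two key vectors coincide with probability at most $\eta$ above the value for uniform keys. By the Cauchy–Schwarz inequality, the law of the key vector given the functions $F_j$ is within $(K^{m+1}\eta)^{1/2}$ of uniform in mean.

*Player 1's belief.* By (i), the list is nearly an independent sample from $\mathrm{Law}(\hat\lambda|h)$, given $(x,c)$. So $c$ is nearly uniform given $(x,H)$. Thus $\mathrm{Law}(a_2|x,H)$ is nearly the empirical distribution of $b_1,\dots,b_m$. That distribution is within $(K/m)^{1/2}$ of $q(\cdot|a_1)$ in mean.

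*Player 2's belief.* Condition on $y,h,c$ and the list. By (iii), the statistics with $j\ne c$ have mean collision probability at most $m\varepsilon$. Their keys are therefore nearly uniform given these data and the functions $F_j$. The same information determines $k_c$ outside an event of probability $\varepsilon$. All these variables are independent of $(b_0,\dots,b_m)$. Hence the sums nearly reveal $b_c$ and nothing else, and $\mathrm{Law}(a_1|y,H)$ is nearly $q(\cdot|a_2)$.

*The forecast.* By Jensen's inequality, (iii) remains true when $x^*$ is a copy of $x$ given $h$ alone. The list is nearly independent of $x$ given $h$. So all $m+1$ keys are nearly uniform given the announcements in steps 1 and 2, and $a_1$ is nearly independent of $H$. Combined with the estimate for player 1, this bounds the third error.

Choosing first $m$ and then $\varepsilon$ completes the proof. □

*Case (c): the learning process.* Fix $q\in\mathrm{CE}(G)$. In block $l$ the players apply Lemma 4 to the current posterior, with $\delta=2^{-l}$. While talking, they play a fixed Nash equilibrium of $G$ with fresh randomization. After a success they follow their recommendations for one date, sending the bit 0.

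Give $\mu_i$ the true marginal on $T_i$ and the true transition probabilities given $(\tau_i,s^N)$, with two exceptions. At a recommendation date, player $i$ plays $a_i$ and believes that the other's action has law $q(\cdot|a_i)$. After a history which has true probability zero given her type, she expects the fixed Nash equilibrium to be played forever. Since $q$ is a correlated equilibrium, (2.1) holds.

Recommendations lie in the support of $q$. So the true law of $(\tau_i,s^N)$ has a density with respect to $\mu_i$ for every $N$. This density is a product over recommendation dates. Its factor from block $l$ is at most $1+e_l/q_{\min}$, where $e_l$ is player $i$'s error and $q_{\min}$ is the least positive entry of $q$.

The errors have summable means, so the densities are almost surely bounded under $\mu^*$. The singular part of the true law is carried by the set where the densities tend to infinity (Durrett, 2019, Section 4.3). Hence (GGH) holds. By the same summability, almost surely all but finitely many blocks succeed, and the forecasts for the recommendation dates converge to $q$. □

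### Proof of Proposition 4.2

*The distribution is not locally independent.* Suppose that $\pi'=\pi(\cdot|D)\ll\rho$ for some resolvable $\rho$. Under $\pi'$, the law of $x$ given $y$ has a density $g_y$ with respect to $\rho(dx|z)$, and $z$ is determined by $x$. Let $y^*$ be a copy of $y$ given $x$ under $\pi'$. Then
$$E\Big[\int(g_y\wedge1)(g_{y^*}\wedge1)\,d\rho(\cdot|z)\,\Big|\,x\Big]=\int E[g_y\wedge1\mid x]^2\,d\rho(\cdot|z)>0.$$
So with positive probability these two conditional laws are not mutually singular. But they are absolutely continuous with respect to $\pi(dx|y)$ and $\pi(dx|y^*)$. Those are mutually singular whenever $\ell\ne\ell^*$, which holds almost surely. This is a contradiction. Theorem 3.1(b) now supplies $G$.

*A correlated equilibrium that is not a limit.* In $G'$, each player names a number in $\{1,2,3\}$ and says "different" or "same". She receives 1 for correctly saying that the two numbers are different, $3/2$ for correctly saying that they are the same, and 0 otherwise. Let $q$ be uniform on pairs of distinct numbers, with both players saying "different". This is a correlated equilibrium. Naming $k$ and saying "different" is optimal only if the conjecture gives each of the other two numbers probability at least $2/9$.

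Suppose $q\in L(\pi,G')$. By (A.1) and (F2), there is a sequence of histories $h$ along which the forecast tends to $q$ and the conditional means of $\|\varphi_{iN}-\psi_{iN}\|$ tend to zero. Condition on $h$, and let $k_1,k_2$ be the next numbers named. Let $(y^*,k_2^*)$ be a copy of $(y,k_2)$ given $x$, and write $\psi(y)=\mathrm{Law}(k_1|y,h)$.

With probability tending to one, $\mathrm{Law}(k_2|x,h)$ gives two numbers weight at least $1/5$. Hence $P(k_2\ne k_2^*)\ge2/25-o(1)$. By symmetry between the copies and player 2's optimality,
$$P\big(\ell^*>\ell,\ \psi(y^*)(k_2)\ge1/5\big)\ge1/25-o(1).\tag{A.9}$$

The likelihood of $h$ has the form $a(x)b(y)$. Let $\hat P$ be the probability proportional to $a(x)\pi(dx)$. For each number $k$, let $X_t(k)$ be the $\hat P$-expectation, given $(x_r)_{r<t}$, of the probability that player 1 names $k$. Take left-continuous versions of these martingales in $t$.

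Then $\psi(y)=X_\ell$ and $\psi(y^*)=X_{\ell^*}$ almost surely. Given $(y,k_2,h)$, the type $x$ has law $\hat P(\cdot\mid(x_r)_{r<\ell})$. Doob's maximal inequality bounds the left side of (A.9) by
$$5\,E[X_\ell(k_2)]=5\,P(k_1=k_2)\to0.$$
This contradicts (A.9). □
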